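# A SHORT PROOF OF RODMAN'S THEOREM ON THE MANY-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

The myopic rule is optimal for a bandit with one exceptional arm. We prove this, for both of Rodman's models at once, by counting the trials spent on a single arm.

**1. Introduction.** Two distributions $P$ and $Q$ are given, together with $n \geq 2$ experiments. Exactly one experiment is exceptional, and $s_i$ is the prior probability that it is the $i$th. At each trial we select an experiment and draw a fresh observation from its distribution. A trial incurs an unobserved loss of 1 if that distribution is $Q$, and no loss if it is $P$.

Model (A): The exceptional experiment has distribution $P$, and the rest have $Q$.

Model (B): The exceptional experiment has distribution $Q$, and the rest have $P$.

The myopic rule always selects an experiment that is currently most likely to have distribution $P$. Feldman (1962) showed that it is optimal when $n=2$ and there is no discounting. Rodman (1978) established its optimality in both models for every $n$, horizon and discount factor, and showed that its expected total loss is finite if $P\neq Q$.

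Rodman starts from a recursion for the advantage of one first choice over another in the two-armed case. For each model he then needs two more lemmas, on the way this advantage depends on the other experiments. These are proved by expanding two trials into double integrals and inducting on both $n$ and the horizon. Chen, Lin and Zhang (2022) use the same kind of recursion for two arms and general utilities. The Gittins index arguments of Banks and Sundaram (1992) and Katehakis, Ross and Zhao (2026) concern experiments of independent types, with no fixed horizon. The many-armed problem also appears in Zaborskis (1976) and Presman and Sonin (1990), which we cite from memory and have not been able to consult.

Our aim is a proof that needs no recursion for the advantage. From Feldman and Rodman we keep the plan of showing that the advantage is monotone and vanishes at a tie. What changes is the reason for monotonicity. The derivative of the advantage with respect to the prior weight of experiment $j$ is the expected number of extra trials that $j$ receives by being tried first, and this number is nonnegative on every sample path. There is no induction on $n$, no separate two-armed case, and no use of the theory of negative dynamic programming. Model (B) follows by a change of sign.

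**2. One experiment against the rest.** This section sets up notation common to the two models, proves the counting lemma, and states the theorem.

Let $f$ be the density of the exceptional experiment and $g$ that of the others, with respect to $\mu=P+Q$. Their supports may differ. A *policy* selects each experiment as a measurable function of the earlier selections and observations. Randomized policies are mixtures of these and need no separate treatment. Write $E_i^\sigma$ for expectation when policy $\sigma$ is used and experiment $i$ is exceptional, and $N_i(k)$ for the number of trials on $i$ among the first $k$.

Like Rodman, we work with unnormalized *weights* $t=(t_1,\dots,t_n)$, but we allow them to be any real numbers. An observation $x$ from experiment $i$ changes the weights to

$$\Lambda_i(t,x)=\bigl(t_1g(x),\dots,t_{i-1}g(x),\ t_if(x),\ t_{i+1}g(x),\dots,t_ng(x)\bigr).$$

A selection is *myopic* if no experiment has a larger current weight than the one selected. A policy is *$t$-myopic* if all its selections are myopic when the weights start at $t$. If the weights start at the prior $s$, then by Bayes' formula they are always a positive multiple of the posterior, except on histories of density zero, where they all vanish.

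Put

$$R_k(t,\sigma)=\sum_{i=1}^n t_i\,E_i^\sigma N_i(k). \tag{1}$$

Suppose $\sigma$ begins with experiment $i$ and, after observing $x$, continues with the policy $\sigma_x$. Conditioning each term of (1) on the first observation gives

$$R_k(t,\sigma)=t_i+\int R_{k-1}\bigl(\Lambda_i(t,x),\sigma_x\bigr)\,d\mu(x). \tag{2}$$

LEMMA 1. *Let the initial weights satisfy $t_1=\max_i t_i$, and let $j\ne1$. There are policies $\sigma$ and $\tau$, beginning with experiments $1$ and $j$ respectively and myopic from the second trial on, such that*

$$E_j^\sigma N_j(k)\le E_j^\tau N_j(k)\qquad\text{for all }k.$$

PROOF. At any stage, define the *rival* to be the experiment whose weight would be largest among all $i\neq j$ if the observations from $j$ were left out of the updating. Ties go to the smallest index, so the first rival is experiment 1. The omitted observations multiply the weights of all $i\ne j$ by the same nonnegative number, so the actual weight of the rival is also largest among $i\neq j$. Hence the following rule is myopic:

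> select $j$ if its weight exceeds that of the rival, and otherwise select the rival.

Let $\sigma$ follow this rule throughout, so that it begins with experiment 1. Let $\tau$ begin with $j$ and follow the rule afterwards.

Draw in advance an independent infinite sample from each experiment, with $j$ exceptional. Let each policy, at its $m$th trial on an experiment, receive the $m$th member of that experiment's sample. A trial outside $j$ is always made on the rival, which is determined by the earlier trials outside $j$. So the two policies run through the same sequence of experiments and observations outside $j$, though possibly at different times.

Let $d_k$ be the value of $N_j(k)$ under $\tau$ minus its value under $\sigma$. Then $d_1=1$ and $|d_{k+1}-d_k|\le1$. If $d_k=0$ for some $k\geq 1$, the policies have made equally many trials on $j$ and equally many outside $j$. They have therefore seen the same observations from every experiment, and have the same weights and the same rival. Their next selections agree, so $d_{k+1}=0$. Thus the integer $d_k$ never becomes negative. ∎

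THEOREM 1 (Feldman, Rodman). *In either model, and for any prior, let $\pi$ always select an experiment with the largest posterior probability of having distribution $P$, ties being broken in any way. Then $\pi$ minimizes the expected discounted loss for each horizon $k\le\infty$ and each discount factor $\beta\in[0,1]$. If $P\ne Q$, its expected undiscounted loss over the infinite horizon is finite.*

In particular, this covers every stationary policy that is optimal for a single trial.

**3. Model (A).** We first maximize (1) for arbitrary real weights.

LEMMA 2. *For all $k\ge0$ and $t\in\mathbb R^n$, every $t$-myopic policy maximizes $R_k(t,\cdot)$.*

PROOF. We use induction on $k$, starting from $R_0=0$. Let $W_i$ be the supremum of $R_k(t,\cdot)$ over the policies that begin with experiment $i$. By (2) and the induction hypothesis, it is attained by every policy that begins with $i$ and is myopic afterwards. After relabeling, it therefore suffices to show that $W_1\ge W_j$ whenever $t_1=\max_i t_i$ and $j\neq 1$.

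Hold the other weights fixed, and regard $W_1$ and $W_j$ as functions of $z=t_j\in(-\infty,t_1]$. For each fixed policy, (1) is an affine function of $z$ with slope $E_jN_j(k)\in[0,k]$. As suprema of such functions, $W_1$ and $W_j$ are Lipschitz. Hence they are differentiable almost everywhere and are integrals of their derivatives.

Let $z<t_1$ be a point where both are differentiable, and fix the policies $\sigma$ and $\tau$ that Lemma 1 supplies at this point. Their affine functions lie below $W_1$ and $W_j$ respectively and touch them at $z$, so they are the tangents there. Consequently

$$W_1'(z)=E_j^\sigma N_j(k)\le E_j^\tau N_j(k)=W_j'(z).$$

Thus $W_1-W_j$ is nonincreasing on $(-\infty,t_1]$. It vanishes at $z=t_1$, where experiments 1 and $j$ are interchangeable. So it is nonnegative for all $z\le t_1$. ∎

We can now prove Theorem 1 in model (A). Let $L_k(\sigma)$ be the expected undiscounted loss in $k$ trials. Here a loss occurs at each trial outside the exceptional experiment, so

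$$L_k(\sigma)=k-R_k(s,\sigma).$$

The policy $\pi$ is $s$-myopic, and by Lemma 2 it minimizes all the $L_k$ simultaneously. The expected discounted loss in $k$ trials is

$$\sum_{m=1}^k\beta^{m-1}(L_m-L_{m-1})=\beta^{k-1}L_k+(1-\beta)\sum_{m=1}^{k-1}\beta^{m-1}L_m, \tag{3}$$

where $\beta^0=1$. The coefficients on the right are nonnegative, so $\pi$ minimizes (3) too. Letting $k\to\infty$ gives optimality for the infinite horizon, by monotone convergence.

For finiteness, suppose $P\neq Q$. Then

$$\delta=1-\int\sqrt{fg}\,d\mu=\tfrac12\int\bigl(\sqrt f-\sqrt g\bigr)^2d\mu>0.$$

Following Rodman, we look for a function of the posterior whose expected decrease pays for each trial. In place of his geometric means we take

$$u(s)=\sum_{i<j}\sqrt{s_is_j},\qquad 0\le u(s)\le\sum_{i<j}\frac{s_i+s_j}{2}=\frac{n-1}{2}.$$

Suppose experiment $i$ is tried when the posterior is $s$. The observation has density $h=s_if+(1-s_i)g$, and the new posterior is $s'=\Lambda_i(s,x)/h(x)$. Since $u$ is homogeneous of degree one,

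$$u(s)-Eu(s')=u(s)-\int u\bigl(\Lambda_i(s,x)\bigr)\,d\mu(x)=\delta\sum_{j\ne i}\sqrt{s_is_j}. \tag{4}$$

Under $\pi$, the coordinate $s_i$ is largest. So (4) is at least $\delta(1-s_i)$, which is $\delta$ times the conditional expected loss of the trial. Taking expectations and summing over the trials, we get

$$L_k(\pi)\le\frac{n-1}{2\delta}\qquad\text{for all }k. \tag{5}$$

This proves Theorem 1 in model (A).

**4. Model (B).** Now a loss occurs at each trial on the exceptional experiment, so

$$L_k(\sigma)=-R_k(-s,\sigma).$$

The policy $\pi$ selects an experiment least likely to be exceptional, so it is $(-s)$-myopic. By Lemma 2 it minimizes every $L_k$. As before, (3) and monotone convergence extend this to all discount factors and horizons.

If $P\ne Q$, apply (4) again. The selected coordinate $s_i$ is now smallest, so (4) is at least $\delta(n-1)s_i$, while the conditional expected loss of the trial is $s_i$. Summing gives $L_k(\pi)\le1/(2\delta)$ for all $k$. The proof of Theorem 1 is complete. ∎

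**5. Examples.** Two examples in model (A), not needed for the proof, show the limits of the argument.

EXAMPLE 1. The bound (5) can be attained for every $n$. Take $P$ and $Q$ mutually singular, so that $\delta=1$, and take the uniform prior. Then $\pi$ tries new experiments until it finds $P$, and its expected total loss is $(n-1)/2$.

EXAMPLE 2. It matters that Lemma 1 compares cumulative counts, because $\pi$ need not be best at each separate trial. Take $n=2$ and $s=(\frac23,\frac13)$. Let $P$ be uniform on $\{0,1\}$ and let $Q$ be concentrated at 0. The expected losses of $\pi$ at the first two trials are $\frac13$ and $\frac13$. Beginning with experiment 2 and continuing myopically gives $\frac23$ and $\frac16$.

**Acknowledgment.** Besides the debts to Feldman and Rodman noted above, the proof uses two known devices. The tangent step in Lemma 2 is the envelope theorem in its simplest form; see Milgrom and Segal (2002). Running policies on samples drawn in advance is standard. It is used to study monotonicity of trial counts in work on the bias of sample means (Nie, Tian, Taylor and Zou (2018); Shin, Ramdas and Rinaldo (2020)), and the key property of the rival is akin to the "independence of irrelevant options" of Nie et al. Sellke and Valiant (2026) use such samples to compare different initial observations in their analysis of Thompson sampling.
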